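\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Yn}{Y^{(n)}}
\newcommand{\suptrue}{\sup_{\beta_0\in\cB_0,\,\theta_0\in\cH_0}}

\title{Optimal posterior contraction and a Bernstein--von Mises theorem for the covariance in a sparse non-linear mixed-effects model}
\author{Claude}
\date{Autonomous unpublished manuscript}

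\begin{document}
\maketitle

\begin{abstract}
In sparse Bayesian regression with an unknown covariance, contraction theorems usually give the covariance the same rate as the mean. For a non-linear marginal mixed-effects model with $n$ individuals, $p$ covariates and $s_0$ active coefficients, Naveau, Delattre and Sansonnet obtained the rate $\sqrt{s_0\log(p)/n}$ for the covariance matrix of the $r$ random effects, and left the exact rate open. We show that the same posterior, built on a spike-and-slab prior and an inverse-Wishart prior, contracts in Frobenius norm at the rate $r/\sqrt n+s_0\log(p)/n$. No compatibility, minimal signal or differentiability condition is needed. The number of random effects may grow as long as $r^2\log(n)=o(n)$, and the residual variance may be unknown, with no loss in the prediction rate. When $r^2+s_0\log(p)=o(\sqrt n)$, the posterior of the covariance satisfies a Bernstein--von Mises theorem with the same limit as if the regression vector were known. Finally, for every non-constant regression function, we construct a design on which neither the rate nor the threshold $s_0\log(p)=o(\sqrt n)$ can be improved by any prior.
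\end{abstract}

\section{Introduction}

Spike-and-slab priors are a standard tool for regression with many more covariates than observations. In the linear model with known noise level, their frequentist behaviour was described by \citet{castillo}. Repeated measurements bring a second unknown, the covariance of the observations. In a mixed-effects model it is of direct interest, since it measures the variability between individuals that the covariates leave unexplained.

Unknown covariances were treated by \citet{ning} and \citet{shen} in multivariate linear regression, and by \citet{jeong} in a general linear framework that includes mixed models. These works first prove contraction of the joint density and then deduce a common rate for the mean and the covariance. For an unstructured $r\times r$ matrix, this rate has the form $\sqrt{(s_0\log p+r^2\log n)/n}$. Under further conditions, \citet{jeong} remove the contribution of the covariance from the rate of the regression vector. Their Bernstein--von Mises theorem also concerns that vector, as does the recent one of \citet{lilu} for generalized linear models. Non-linear means were first considered by \citet{naveau}. With $r$ fixed, a known residual variance and a Lipschitz regression function, their Theorem~3 gives the rate $\epsilon_n=\sqrt{s_0\log(p)/n}$ both for the prediction term and for the covariance $\Gamma$ of the random effects. They ask for the precise rate for $\Gamma$, and mention $\sqrt{r^2\log(n)/n}$ as a point of comparison.

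Frequentist results indicate what to expect. In linear models, the noise level \citep{sun} and the variance components \citep{licaili} can be estimated with an error equal to a parametric term plus a term that behaves like the \emph{square} of the prediction rate. The paper of \citet{licaili}, which also contains lower bounds, is the closest to ours in this respect. It relies on a linear mean, a well-conditioned sub-Gaussian design and a Lasso-based estimator, and does not concern posterior distributions.

The present paper answers the question of \citet{naveau}. For their prior and under weaker assumptions, the posterior of $\Gamma$ contracts at the rate
\[
\frac r{\sqrt n}+\frac{s_0\log p}n .
\]
In their setting this is $n^{-1/2}+\epsilon_n^2$, which is always $o(\epsilon_n)$. We allow $r$ to diverge, and the inverse-Wishart prior then causes no loss, not even a logarithmic one. We also prove a Bernstein--von Mises theorem for $\Gamma$, which holds even when the regression vector is not identifiable, and lower bounds for each non-constant regression function. To our knowledge, these posterior results are new for linear mixed-effects models as well.

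The proof does not compare the two parameters through a joint divergence. We integrate out each parameter in turn and bound the effect on the other. Integrating out the regression vector adds to the log-posterior of $\Gamma$ a function with a small gradient. Integrating out $\Gamma$ adds to the noise an odd, hence centred, perturbation, which we control by Gaussian concentration.

Section~\ref{sec_model} presents the model, the prior and the assumptions. The results and an example are in Section~\ref{sec_results}, and Section~\ref{sec_conclusion} discusses what remains open. The theorems are proved in Section~\ref{sec_proofs}, using lemmas established in the appendices.

\paragraph{Notation}
The support of a vector $\beta$ is $S_\beta$, and $s_\beta=|S_\beta|$. For a matrix $M$, we write $\|M\|_F$ and $\|M\|_{sp}$ for the Frobenius and spectral norms, $\|M\|_*$ for the largest Euclidean norm of a column, and $\rho_{\min}(M)$, $\rho_{\max}(M)$ for the extreme eigenvalues. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

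\section{Model description}\label{sec_model}

\subsection{Non-linear marginal mixed-effects model}

Individual $i\in\{1,\dots,n\}$ has covariates $V_i\in\R^p$ and is observed at times $t_{i1},\dots,t_{im_i}$. Its parameter is $\varphi_i=\tilde\beta V_i\in\R^q$, where $\tilde\beta\in\R^{q\times p}$. Equivalently, $\varphi_i=X_i\beta$ with $X_i=I_q\otimes V_i^\top$ and $\beta=\mathrm{Vec}(\tilde\beta^\top)\in\R^{qp}$. Given a known function $f:\R^q\times\R\to\R$, put $f_i(\varphi)=(f(\varphi,t_{ij}))_{j\le m_i}$. The model is
\begin{equation}\label{model}
Y_i=f_i(X_i\beta)+Z_i\xi_i+\varepsilon_i,\qquad \xi_i\sim\cN_r(0,\Gamma),\qquad \varepsilon_i\sim\cN_{m_i}(0,\sigma^2I_{m_i}),
\end{equation}
where the matrices $Z_i\in\R^{m_i\times r}$ are known and all the $\xi_i$ and $\varepsilon_i$ are independent.

Two cases are treated together. If $\sigma^2$ is known, the covariance parameter is $\theta=\Gamma$, of dimension $k=r(r+1)/2$. Otherwise it is $\theta=(\Gamma,\sigma^2)$, and $k=r(r+1)/2+1$. Let $N=\sum_im_i$, and let $\Yn$, $F(\beta)$ and $X$ be obtained by stacking the $Y_i$, the $f_i(X_i\beta)$ and the $X_i$. Then
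\[
\Yn\sim\cN_N(F(\beta),\Delta_\theta),\qquad \Delta_\theta=\operatorname{diag}\big(Z_i\Gamma Z_i^\top+\sigma^2I_{m_i}\big)_{i\le n}.
\]
The design is deterministic, and $p$, $q$, $r$ and the $m_i$ may depend on $n$.

\subsection{Prior specification}

We keep the prior of \citet{naveau}. A size $s$ is drawn from a distribution $\pi_p$ on $\{0,\dots,qp\}$, and a support of that size is drawn uniformly. On the support, the coordinates of $\beta$ are independent with density $\frac\lambda2e^{-\lambda|x|}$. Independently, $\Gamma$ has the inverse-Wishart density
\[
\pi(\Gamma)\propto\det(\Gamma)^{-(d+r+1)/2}\exp\{-\Tr(\Sigma\Gamma^{-1})/2\}.
\]
If $\sigma^2$ is unknown, it receives an independent inverse-gamma prior with fixed parameters. The prior and its marginals are denoted by $\Pi$.

\subsection{Assumptions}

The data follow \eqref{model} with parameters $(\beta_0,\theta_0)$. We write $\PP_0$ and $\E_0$ accordingly, and put $S_0=S_{\beta_0}$, $s_0=|S_0|$ and $\Delta_0=\Delta_{\theta_0}$. Below, $L\ge2$ is an arbitrary fixed constant and $\bar s=\bar s_n\ge1$ is an integer bound on the sparsity, which the prior does not use.

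\subsubsection{Assumptions on the non-linear model structure}

\begin{assumption}\label{a_f}
For all $x,x'\in\R^q$ and all $i,j$,
\[
|f(x,t_{ij})-f(x',t_{ij})|\le L(1+\|x\|_2+\|x'\|_2)^L\|x-x'\|_2 .
\]
\end{assumption}

\begin{assumption}\label{a_beta}
We have $\max(N,q)\le p^L$ and $r^2\log n+\bar s\log p=o(n)$, and $\beta_0$ belongs to
\[
\cB_0=\{\beta:\ 1\le s_\beta\le\bar s,\ \lambda\|\beta\|_1\le Ls_\beta\log p\}.
\]
\end{assumption}

\begin{assumption}\label{a_theta}
The parameter $\theta_0$ belongs to the set $\cH_0$ on which $\sigma^2$ and the eigenvalues of $\Gamma$ lie in $[1/L,L]$.
\end{assumption}

\subsubsection{Assumptions on the prior distributions}

\begin{assumption}\label{a_dim}
There are constants $a_1,\dots,a_4>0$ such that $a_1p^{-a_3}\le\pi_p(s)/\pi_p(s-1)\le a_2p^{-a_4}$ for $1\le s\le qp$.
\end{assumption}

\begin{assumption}\label{a_hyper}
We have $\|X\|_*\le\lambda p^L$ and $r-1+1/L\le d\le Lr$, and the eigenvalues of $\Sigma$ lie in $[1/L,Lr]$.
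\end{assumption}

Assumption~\ref{a_dim} comes from \citet{castillo}. Assumption~\ref{a_hyper} covers the usual choices $d=r+2$ with $\Sigma=I_r$ or $\Sigma=rI_r$.

\subsubsection{Assumptions about the experimental design}

\begin{assumption}\label{a_Z}
At least $n/L$ individuals satisfy $\rho_{\min}(Z_i^\top Z_i)\ge1/L$. If $\sigma^2$ is unknown, we also require $\sum_i(m_i-\operatorname{rank}Z_i)\ge N/L$.
\end{assumption}

\begin{remark}
The hypotheses of Theorem~3 of \citet{naveau} imply Assumptions~\ref{a_f}--\ref{a_Z} for $L$ large enough. That theorem requires in addition that $f$ be globally Lipschitz, that $\sigma^2$ be known, and that $q$, $r$, $\max_im_i$ and $\max_i\|Z_i\|_{sp}$ be bounded.
\end{remark}

\section{Posterior contraction results}\label{sec_results}

We first control the support and the prediction error. We then turn to the rate and the limiting distribution for the covariance, and finally to lower bounds.

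\subsection{Support size control}

\begin{theorem}[Effective dimension and prediction]\label{th_dim}
Under Assumptions~\ref{a_f}--\ref{a_Z}, there is a constant $C_1$ such that
\[
\suptrue\E_0\,\Pi\Big(s_\beta>C_1s_0\ \text{ or }\ \|\Delta_0^{-1/2}(F(\beta)-F(\beta_0))\|_2^2>C_1s_0\log p\ \Big|\ \Yn\Big)\longrightarrow0 .
\]
\end{theorem}

Neither bound involves $r$. The usual argument, based on the prior mass of a joint neighbourhood of $(\beta_0,\theta_0)$, would replace $s_0\log p$ by $s_0\log p+r^2\log n$; compare Theorems~1 and~3 of \citet{jeong}.

\subsection{Posterior contraction rates}

The next theorem is the main result. Its second part uses the two other losses of \citet{naveau},
\[
d_n^2(\Gamma,\Gamma_0)=\frac1n\sum_{i=1}^n\|Z_i(\Gamma-\Gamma_0)Z_i^\top\|_F^2,\qquad
\mathcal P_n^2=\frac1n\|F(\beta)-F(\beta_0)\|_2^2 .
\]

\begin{theorem}[Recovery]\label{th_rec}
Let $M_n\to\infty$ arbitrarily slowly, and put
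\[
\eta_n=\frac{r+M_n}{\sqrt n}+\frac{s_0\log p}n .
\]
Under Assumptions~\ref{a_f}--\ref{a_Z}, there is a constant $C_2$ such that
\[
\suptrue\E_0\,\Pi\Big(\|\Gamma-\Gamma_0\|_F+\sqrt{N/n}\,|\sigma^2-\sigma_0^2|>C_2\eta_n\ \Big|\ \Yn\Big)\longrightarrow0 .
\]
If moreover $\max_i\|Z_i\|_{sp}\le L$, there is a constant $C_3$ such that
\[
\suptrue\E_0\,\Pi\Big(d_n(\Gamma,\Gamma_0)>C_3\eta_n\ \text{ or }\ \mathcal P_n>C_3\sqrt{s_0\log(p)/n}\ \Big|\ \Yn\Big)\longrightarrow0 .
\]
\end{theorem}

The sequence $M_n$ is the one present in any statement of contraction at a parametric rate. It can be dropped when $r\to\infty$. The high-dimensional mean has no effect on the rate for $\Gamma$ as long as $s_0\log p\lesssim r\sqrt n$.

\begin{remark}
Theorem~4 of \citet{naveau} derives rates for $\beta$ from the bounds on $s_\beta$ and $\mathcal P_n$ and from a stability assumption on $f$. Under that assumption, these rates therefore extend to the setting of the second part of Theorem~\ref{th_rec}.
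\end{remark}

Let $\dot\ell_n$ and $\mathcal I_n$ be the score and the Fisher information at $\theta_0$ in the model where $\beta_0$ is known. The efficient centring in that model is $\hat\theta_n=\theta_0+\mathcal I_n^{-1}\dot\ell_n$.

\begin{theorem}[Bernstein--von Mises]\label{th_bvm}
Under Assumptions~\ref{a_f}--\ref{a_Z}, if $r^2+\bar s\log p=o(\sqrt n)$, then
\begin{equation}\label{bvm}
\suptrue\E_0\big\|\Pi(\theta\in\cdot\mid\Yn)-\cN_k(\hat\theta_n,\mathcal I_n^{-1})\big\|_{TV}\longrightarrow0 .
\end{equation}
Moreover, $u^\top(\hat\theta_n-\theta_0)/(u^\top\mathcal I_n^{-1}u)^{1/2}$ converges in law to $\cN(0,1)$, uniformly in $u\ne0$ and in the true parameters.
\end{theorem}

Hence equal-tailed credible intervals for any linear functional of $\theta$, such as the variance of one random effect, have asymptotically exact coverage. This does not require the posterior to find $S_0$.

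\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{th_low}
Let $q$ be fixed, and let $f(\cdot,t)$ be continuous and non-constant for some $t$. Let $m\ge2r$ be an integer with $\bar s\log(p)\log(n)\le nm$. Suppose that the growth conditions of Assumption~\ref{a_beta} hold with $N=nm$, and that $q\le\bar s\le p^\nu$ for a constant $\nu<1/2$. Take $\sigma^2=1$ known. There are constants $c,C>0$ and a design with
\[
m_i=m,\qquad t_{ij}=t,\qquad Z_i^\top Z_i=I_r,\qquad V_i\in[0,1]^p,
\]
for which the following holds. Let $\mathcal T$ be the set of $(\beta_0,\Gamma_0)$ such that $1\le s_0\le\bar s$, $\|\beta_0\|_\infty\le C$ and the eigenvalues of $\Gamma_0$ lie in $[1/2,2]$. For $n$ large, all estimators $\tilde\Gamma$ and $\tilde F$ satisfy
\[
\sup_{\mathcal T}\PP_0\Big(\|\tilde\Gamma-\Gamma_0\|_F\ge c\Big(\frac r{\sqrt n}+\frac{\bar s\log p}n\Big)\Big)\ge\frac18,\qquad
\sup_{\mathcal T}\PP_0\big(\|\tilde F-F(\beta_0)\|_2^2\ge c\,\bar s\log p\big)\ge\frac18 .
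\]
Furthermore, if the convergence \eqref{bvm} holds uniformly over $\mathcal T$ for some sequence of priors, then $\bar s\log p=o(\sqrt n)$.
\end{theorem}

This design satisfies Assumption~\ref{a_Z}. With $\lambda=1$ and $L$ large, we also have $\|X\|_*\le\lambda p^L$ and $\mathcal T\subset\cB_0\times\cH_0$. The condition on $m$ always holds for $m=2r\lceil\log n\rceil$, and it holds for $m=2r$ when $\bar s\log(p)\log(n)\le n$.

A contracting posterior yields an estimator with the same rate \citep[Theorem~2.5]{ggv}. So no prior improves the rates for $\Gamma$ and $\mathcal P_n$ in Theorem~\ref{th_rec} over all admissible designs. In particular, the rate $\sqrt{r^2\log(n)/n}$ is beaten when $\bar s\log p=o(r\sqrt{n\log n})$, and cannot be guaranteed when $\bar s\log p$ is of larger order than $r\sqrt{n\log n}$.

\subsection{Example of non-linear marginal mixed-effects model}

Consider the logistic curve with three individual parameters,
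\[
f(\varphi,t)=\frac{\varphi_1}{1+\exp\{\varphi_2(t-\varphi_3)\}},
\]
with $t$ in a bounded interval. It is not globally Lipschitz, since $\partial f/\partial\varphi_3=\varphi_1\varphi_2/4$ at $\varphi_3=t$. Its gradient is bounded by a multiple of $(1+\|\varphi\|_2)^2$, so Assumption~\ref{a_f} holds. Add a random intercept, $Z_i=(1,\dots,1)^\top$, and let $m_i\ge2$. Then $Z_i^\top Z_i=m_i$ and $\sum_i(m_i-1)\ge N/2$, so Assumption~\ref{a_Z} holds with $\sigma^2$ unknown, however unbalanced the $m_i$ are. Under Assumptions~\ref{a_beta}--\ref{a_hyper}, the variance of the intercept is recovered at the rate $n^{-1/2}+s_0\log(p)/n$, whatever the correlations between the covariates.

\section{Conclusion}\label{sec_conclusion}

The error made on a sparse non-linear mean enters the posterior of the covariance only through its square. As a result, the spike-and-slab and inverse-Wishart priors attain the optimal rates for both parameters at once. They also give efficient inference on the covariance up to the sharp sparsity threshold.

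Some questions remain. The lower bounds are worst-case over designs and assume $\bar s\le p^\nu$ with $\nu<1/2$; particular designs may allow faster rates. We do not claim that the condition $r^4=o(n)$ in Theorem~\ref{th_bvm} is necessary, nor that the rate for $\sigma^2$ in Theorem~\ref{th_rec} is optimal. Finally, models in which the random effects enter $f$ are not covered, because the two parameters are then in general not orthogonal.

\section{Proofs of main theorems}\label{sec_proofs}

Several ingredients have known origins. The preliminary localization uses the testing scheme of \citet{ggv}. The gain in the rate reflects the orthogonality of mean and covariance parameters \citep{cox}. The symmetry used in Lemma~\ref{lem_int} is the one by which \citet{kackar} proved that two-stage estimators are unbiased in linear mixed models. Functional inequalities were used to bound the error of a Gaussian approximation to a posterior by \citet{kasprzak}. The lower bound hides the mean in the variance, as in \citet{ingster} and \citet{licaili}, here by a random coding argument in the manner of \citet{wyner}.

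From now on, $c$ and $C$ are positive constants that may change from line to line. They depend only on the constants in the assumptions and in the prior. The integer $n$ is large, and all bounds and limits are uniform over $\cB_0\times\cH_0$.

\paragraph{Standardization.} Put
\[
y=\Delta_0^{-1/2}(\Yn-F(\beta_0)),\quad h_\beta=\Delta_0^{-1/2}(F(\beta)-F(\beta_0)),\quad A=\Delta_0^{-1/2}(\Delta_\theta-\Delta_0)\Delta_0^{-1/2}.
\]
Then $y\sim\cN(0,I)$ under $\PP_0$, and $y\sim\cN(h_\beta,I+A)$ under $(\beta,\theta)$. The matrix $A$ is a linear function of $\theta-\theta_0\in\R^k$. Let $\cL$ be the range of this linear map, with the Frobenius inner product, and let $\mathbb S$ be its unit sphere. By Lemma~\ref{lem_geo}, for a constant $C_0$ and all $A\in\cL$,
\begin{equation}\label{geo}
\|A\|_F^2\asymp n\|\Gamma-\Gamma_0\|_F^2+N(\sigma^2-\sigma_0^2)^2,\qquad \|A\|_{sp}\le\kappa\|A\|_F,\quad\text{where }\kappa=C_0/\sqrt n .
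\end{equation}
We may thus use $A$ as the covariance parameter. Its prior log-density on $\cL$ is denoted by $w$. With $\Omega_A=(I+A)^{-1}$, the likelihood ratio $\Lambda$ with respect to $\PP_0$ is given by
\begin{equation}\label{lik}
\log\Lambda(\beta,A)=\ell_y(A)+h_\beta^\top\Omega_Ay-\tfrac12h_\beta^\top\Omega_Ah_\beta,\qquad
\ell_y(A)=-\tfrac12\log\det(I+A)-\tfrac12y^\top(\Omega_A-I)y .
\end{equation}
Let $\hat A$ be the orthogonal projection of $yy^\top-I$ on $\cL$, so that $\langle\hat A,B\rangle=y^\top By-\Tr B$ for $B\in\cL$. Then $\nabla\ell_y(0)=\hat A/2$. Under $\PP_0$, $\hat A$ is centred with covariance $2\,\mathrm{Id}$, and $\E_0\|\hat A\|_F^2=2k$.

\paragraph{Local sets.} Define
\[
\delta=\Big(\frac{k\log n+\bar s\log p}n\Big)^{1/4},\qquad s^*=\Big\lfloor\frac{\delta^3n}{\log p}\Big\rfloor,\qquad t_\beta=\max(s_\beta,1)\log p,
\]
\[
\cK=\{A\in\cL:\|A\|_F\le\delta/\kappa\},\qquad \cB_n=\{\beta:s_\beta\le s^*,\ \lambda\|\beta\|_\infty\le n\},
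\]
and $\cU=\{\beta\in\cB_n:S_\beta=S_0,\ \|h_\beta\|_2\le1\}$. We have $\delta\to0$, $\delta^4n\to\infty$ and $\kappa^2k\le C\delta^4$, and $t_\beta\le\delta^3n$ on $\cB_n$. On $\cK$, \eqref{geo} shows that $\sigma^2$ and the eigenvalues of $\Gamma$ lie in $[1/(2L),2L]$, and that
\begin{equation}\label{omega}
\|\Omega_A\|_{sp}\le2,\qquad\|\Omega_A-I\|_{sp}\le2\kappa\|A\|_F\le2\delta .
\end{equation}
The derivative of $\Omega_A$ in the direction $B$ is $-\Omega_AB\Omega_A$. For $v\in\R^N$, let
\[
T(y)=\sup_{A\in\cK,B\in\mathbb S}\big|\|B\Omega_Ay\|_2-\|B\Omega_A\|_F\big|,\qquad
T_v(y)=\sup_{A\in\cK,B\in\mathbb S}|v^\top\Omega_AB\Omega_Ay| .
\]
Thus $T_v(y)$ bounds the norm of the gradient of $A\mapsto v^\top\Omega_Ay$ on $\cK$, while $T(y)$ controls the Hessian of $\ell_y$ (Lemma~\ref{lem_sup}).

\subsection{Proof of Theorem~\ref{th_dim}}

Let $\nu_y$ be the probability measure on $\cK$ with density proportional to $e^{\ell_y+w}$, and put
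\[
\Phi(h)=\log\int\exp\big(h^\top\Omega_Ay-\tfrac12h^\top\Omega_Ah\big)\,\nu_y(dA).
\]
The first lemma shows that this integrated log-likelihood ratio is close to the one with known covariance. The second localizes the posterior. Both are proved in Appendix~\ref{appA}.

\begin{lemma}\label{lem_int}
There are a constant $C_*$ and an event $\cE_n$ with $\PP_0(\cE_n)\to1$ on which $T(y)\le\delta$ and, for all $\beta\in\cB_n$,
\begin{align}
|h_\beta^\top y|&\le\tfrac14\|h_\beta\|_2^2+C_*t_\beta,\label{Ea}\\
T_{h_\beta}(y)&\le C_*\kappa\,(\|h_\beta\|_2^2+t_\beta+k),\label{Eb}\\
\big|\Phi(h_\beta)-h_\beta^\top y+\tfrac12\|h_\beta\|_2^2\big|&\le C_*\delta\,(\|h_\beta\|_2^2+t_\beta).\label{Ec}
\end{align}
\end{lemma}

\begin{lemma}\label{lem_loc}
We have $\E_0\Pi(\cB_n\times\cK\mid\Yn)\to1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th_dim}]
Let $\tilde\Pi$ be the posterior conditioned on $\cB_n\times\cK$. By \eqref{lik}, its $\beta$-marginal is proportional to $e^{\Phi(h_\beta)}\Pi(d\beta)$ on $\cB_n$.

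Put $g_\beta=h_\beta^\top y-\|h_\beta\|_2^2/2$. On $\cE_n$, \eqref{Ea} gives $g_\beta\le-\|h_\beta\|_2^2/4+C_*t_\beta$. Fix $\gamma\in(0,1)$ with $\gamma C_*\le a_4/8$, and let $c_1=\min(\gamma/8,a_4/4)$. Write $g_\beta=(1-\gamma)g_\beta+\gamma g_\beta$ and bound the second term as above. By \eqref{Ec} and since $\delta\to0$, on $\cE_n$,
\[
\Phi(h_\beta)+c_1(\|h_\beta\|_2^2+t_\beta)\le(1-\gamma)g_\beta+a_4t_\beta/2\qquad(\beta\in\cB_n).
\]
We have $\E_0e^{(1-\gamma)g_\beta}\le(\E_0e^{g_\beta})^{1-\gamma}=1$. Fubini's theorem and Assumption~\ref{a_dim} therefore give
\[
\E_0\Big[\mathbf 1_{\cE_n}\int_{\cB_n}e^{\Phi(h_\beta)+c_1(\|h_\beta\|_2^2+t_\beta)}\,\Pi(d\beta)\Big]\le p^{a_4/2}+\sum_{s\ge1}(a_2p^{-a_4/2})^s\le2p^{a_4/2}.
\]
For the denominator, \eqref{Ea} and \eqref{Ec} give $\Phi(h_\beta)\ge-Cs_0\log p$ for $\beta\in\cU$. By Lemma~\ref{lem_prior}(ii), it follows that $\int_{\cB_n}e^{\Phi(h_\beta)}\Pi(d\beta)\ge p^{-Cs_0}$ on $\cE_n$. Let
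\[
\cB_n'=\{\beta\in\cB_n:\|h_\beta\|_2^2+t_\beta\le C_1s_0\log p\}.
\]
Then $\E_0[\mathbf 1_{\cE_n}\tilde\Pi(\beta\notin\cB_n')]\le2p^{a_4/2+(C-c_1C_1)s_0}$, which tends to zero for $C_1$ large. With Lemma~\ref{lem_loc}, we obtain
\begin{equation}\label{local}
\E_0\Pi(\cB_n'\times\cK\mid\Yn)\to1,
\end{equation}
which implies the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{th_rec}}

\begin{proof}
By \eqref{local}, we may condition the posterior on $\cB_n'\times\cK$. The law of $A$ then has the smooth positive density
\[
\pi_n(A)\propto e^{\ell_y(A)+w(A)}R(A),\qquad R(A)=\int_{\cB_n'}\exp\big(h_\beta^\top\Omega_Ay-\tfrac12h_\beta^\top\Omega_Ah_\beta\big)\Pi(d\beta),
\]
on $\cK$. We work on $\cE_n$ and put $b_n=\kappa(k+s_0\log p)$.

\emph{The gradient of $\log\pi_n$.} The set $\cB_n'$ does not depend on $A$. So the derivative of $\log R$ in a direction $B\in\mathbb S$ is a weighted average, over $\beta\in\cB_n'$, of
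\[
-h_\beta^\top\Omega_AB\Omega_Ay+\tfrac12h_\beta^\top\Omega_AB\Omega_Ah_\beta .
\]
By \eqref{geo}, \eqref{omega} and \eqref{Eb}, this is at most $T_{h_\beta}(y)+2\kappa\|h_\beta\|_2^2\le Cb_n$ in absolute value. Lemma~\ref{lem_prior}(iv) gives $\|\nabla w\|_F\le Cb_n$. Integrating the Hessian bound of Lemma~\ref{lem_sup}(ii) along the segment from $0$ to $A$, we conclude that, on $\cK$,
\begin{equation}\label{grad}
\nabla\log\pi_n(A)=\tfrac12(\hat A-A)+D(A),\qquad\|D(A)\|_F\le C\big(\kappa\|A\|_F^2+T(y)\|A\|_F+b_n\big).
\end{equation}
In particular $\|D(A)\|_F\le C(\delta\|A\|_F+b_n)$, so that
\begin{equation}\label{radial}
\langle A,\nabla\log\pi_n(A)\rangle\le-\tfrac14\|A\|_F^2+C(\|\hat A\|_F^2+b_n^2).
\end{equation}

\emph{Moments.} For integers $j\ge0$, let $\mu_j=\int_\cK\|A\|_F^{2j}\pi_n(A)\,dA$. The vector field $\|A\|_F^{2j}\pi_n(A)A$ has a non-negative flux through the boundary of the ball $\cK$. By the divergence theorem,
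\[
0\le(k+2j)\mu_j+\int_\cK\|A\|_F^{2j}\langle A,\nabla\log\pi_n(A)\rangle\pi_n(A)\,dA .
\]
With $W=k+\|\hat A\|_F^2+b_n^2$, \eqref{radial} gives $\mu_{j+1}\le C(W+j)\mu_j$. Hence
\begin{equation}\label{moments}
\mu_j\le\{C(W+j)\}^j\qquad(j\ge1).
\end{equation}

\emph{Conclusion.} Take $j=\lceil\min(M_n^2,n)\rceil$. The norm $\|\hat A\|_F$ is at most twice the maximum of $\langle\hat A,B\rangle$ over a $1/2$-net of $\mathbb S$, which can be chosen with at most $5^k$ points. Since $\kappa^2(k+j)\le C$, Lemma~\ref{lem_std}(ii) gives $\|\hat A\|_F^2\le C(k+j)$ with probability at least $1-2e^{-j}$. On this event, \eqref{moments} and Markov's inequality show that
\[
\pi_n\big(\|A\|_F^2>C(k+j+b_n^2)\big)\le2^{-j}\longrightarrow0 .
\]
As $\kappa k\le Cr$, we have $k+j+b_n^2\le Cn\eta_n^2$. The first assertion now follows from \eqref{geo}.

If $\max_i\|Z_i\|_{sp}\le L$, then $d_n(\Gamma,\Gamma_0)\le L^2\|\Gamma-\Gamma_0\|_F$ and $n\mathcal P_n^2\le(L^3+L)\|h_\beta\|_2^2$. The second assertion follows from the first and from Theorem~\ref{th_dim}.
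\end{proof}

\subsection{Proof of Theorem~\ref{th_bvm}}

\begin{proof}
In the parameter $A$, the score is $\hat A/2$ and the information is $\mathrm{Id}/2$. The image of $\cN_k(\hat\theta_n,\mathcal I_n^{-1})$ is therefore $Q=\cN(\hat A,2\,\mathrm{Id})$ on $\cL$. By Markov's inequality, $\E_0Q(\cK^c)\le4k\kappa^2/\delta^2\to0$. In view of \eqref{local}, it suffices to compare $\pi_n$ with the conditional law $Q_\cK=Q(\cdot\mid\cK)$.

Let $g=d\pi_n/dQ_\cK$. On $\cE_n$, we have $\nabla\log g=D$ by \eqref{grad}. Le Cam's inequality, followed by Lemma~\ref{lem_std}(iii) for $Q_\cK$ with $\alpha=1/2$, gives
\[
\|\pi_n-Q_\cK\|_{TV}^2\le1-\Big(\int\sqrt g\,dQ_\cK\Big)^2=\operatorname{Var}_{Q_\cK}(\sqrt g)\le\frac12\int_\cK\|D(A)\|_F^2\,\pi_n(A)\,dA .
\]
By \eqref{grad} and \eqref{moments}, the last term is at most $C(\kappa^2W^2+T(y)^2W+b_n^2)$. The hypothesis gives $b_n\to0$, so $W=O_{\PP_0}(k)$. Also $T(y)=O_{\PP_0}(\kappa\sqrt k)$ by Lemma~\ref{lem_sup}(i). Since $\kappa k\le b_n$, the bound is $O_{\PP_0}(b_n^2)$, and \eqref{bvm} follows.

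A standardized linear functional of $\hat\theta_n-\theta_0$ equals $\langle\hat A,B\rangle/\sqrt2$ for some $B\in\mathbb S$. It is distributed as $\sum_l\rho_l(\zeta_l^2-1)/\sqrt2$, where the $\zeta_l$ are independent standard normal variables and the $\rho_l$ are the eigenvalues of $B$. We have $\sum_l\rho_l^2=1$ and $\sum_l|\rho_l|^3\le\kappa$. By the Berry--Esseen theorem, its distribution function is within $C\kappa$ of the standard normal one. This last step uses only \eqref{geo}.
\end{proof}

\subsection{Proof of Theorem~\ref{th_low}}

\begin{proof}
\emph{The design.} Let every $Z_i$ be the same matrix $Z$ with orthonormal columns, the first of which is $z=\mathbf 1_m/\sqrt m$. Choose $v\in\R^q$ with $f(v,t)\ne f(0,t)$. By continuity, $\{f(xv,t):0\le x\le1\}$ contains an interval $[\mu-a,\mu+a]$ with $a>0$. Put
\[
s=\lfloor\bar s/q\rfloor,\qquad M=\lfloor p/s\rfloor-1,\qquad\tau^2=c_0s\log(p)/n,\qquad\text{where }0<c_0<\min(1-2\nu,a^2/2).
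\]
Split the individuals into $s$ groups $G_1,\dots,G_s$ of size at most $2n/s$. Let $w_{i0}=0$, and let $w_{ij}$, for $i\le n$ and $1\le j\le M$, be independent $\cN(0,\tau^2)$ variables. Let $\bar w_{ij}$ be $w_{ij}$ clipped to $[-a\sqrt m,a\sqrt m]$.

Index $s(M+1)$ of the covariates by pairs $(l,j)$ with $1\le l\le s$ and $0\le j\le M$, and set the others to zero. Covariate $(l,j)$ vanishes outside $G_l$. For $i\in G_l$, it takes a value $x\in[0,1]$ such that $f(xv,t)=\mu+\bar w_{ij}/\sqrt m$. For $J=(j_1,\dots,j_s)$, let $\beta_J$ correspond to the matrix $\tilde\beta$ whose columns $(l,j_l)$ equal $v$ and whose other columns vanish. Then $1\le s_{\beta_J}\le\bar s$, and
\[
f_i(X_i\beta_J)=\mu\mathbf 1_m+\bar w_{ij_l}z\qquad(i\in G_l).
\]

\emph{Two indistinguishable laws.} Let $P^0$ be the law of the data with regression vector $\beta^\circ=\beta_{(0,\dots,0)}$ and $\Gamma=\operatorname{diag}(1+\tau^2,1,\dots,1)$. Let $P^1$ be the uniform mixture, over $J\in\{1,\dots,M\}^s$, of the laws with parameters $(\beta_J,I_r)$. All these parameters lie in $\mathcal T$.

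The components of the $Y_i$ orthogonal to $z$ have the same law under $P^0$ and $P^1$, and are independent of the variables $z^\top(Y_i-\mu\mathbf 1_m)$. The latter are independent $\cN(0,2+\tau^2)$ under $P^0$. Given $J$, they are independent $\cN(\bar w_{ij_l},2)$ under $P^1$.

Let $\tilde P^1$ be the same mixture without clipping, and let $\phi_u$ be the $\cN(0,u)$ density. For $w\sim\cN(0,\tau^2)$, Gaussian integration gives
\[
\E\,\phi_2(x-w)=\phi_{2+\tau^2}(x),\qquad\E\int\frac{\phi_2(x-w)^2}{\phi_{2+\tau^2}(x)}\,dx=1+\frac{\tau^2}2 .
\]
Both $\tilde P^1$ and $P^0$ are products over the groups. Expanding the square in each group and averaging over the $w_{ij}$, we get
\[
1+\E\,\chi^2(\tilde P^1,P^0)=\prod_{l=1}^s\Big(1-\frac1M+\frac{(1+\tau^2/2)^{|G_l|}}M\Big)\le\exp\Big(\frac{sp^{c_0}}M\Big)\longrightarrow1,
\]
because $s/M\lesssim p^{2\nu-1}$.

For a given $J$, the probability that one of the $n$ selected variables $w_{ij_l}$ is clipped is at most $2n\exp\{-a^2m/(2\tau^2)\}\le2n^{1-a^2/(2c_0)}\to0$. This also bounds $\E\|P^1-\tilde P^1\|_{TV}$. By the law of large numbers, the sum of the squares of these $n$ variables exceeds $n\tau^2/2$ with probability tending to one. We can therefore fix the $w_{ij}$ so that
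\begin{equation}\label{indist}
\|P^1-P^0\|_{TV}\to0,
\end{equation}
and so that $\|F(\beta_J)-F(\beta^\circ)\|_2^2\ge n\tau^2/2$ for a proportion $1-o(1)$ of the indices $J$.

\emph{The sparsity terms.} By \eqref{indist}, every event $E$ satisfies $P^0(E^c)+P^1(E)\ge1-o(1)$. Take $E=\{\tilde\Gamma_{11}>1+\tau^2/2\}$. For one of the parameters above, we then have $\|\tilde\Gamma-\Gamma_0\|_F\ge\tau^2/2$ with probability at least $1/2-o(1)$. The choice $E=\{\|\tilde F-F(\beta^\circ)\|_2^2<n\tau^2/8\}$ gives in the same way the bound for $\tilde F$.

\emph{The parametric term.} Fix the regression vector at $\beta^\circ$, and let $E_1,\dots,E_k$ be an orthonormal basis of the symmetric $r\times r$ matrices. For $\omega\in\{0,1\}^k$, put $\Gamma_\omega=I_r+c_2n^{-1/2}\sum_j\omega_jE_j$. These parameters lie in $\mathcal T$, since $k=o(n)$. If $\omega$ and $\omega'$ differ in one coordinate, the two laws have Kullback--Leibler divergence at most $Cn\|\Gamma_\omega-\Gamma_{\omega'}\|_F^2=Cc_2^2$. For $c_2$ small, they are thus within $1/2$ in total variation.

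By Assouad's lemma \citep[Theorem~2.12]{tsybakov}, every estimator of $\omega$ then has expected Hamming error at least $k/4$ for some $\omega$. For this $\omega$, the error is at least $k/8$ with probability at least $1/8$. Applying this to the index of the $\Gamma_\omega$ nearest to $\tilde\Gamma$ gives $\|\tilde\Gamma-\Gamma_\omega\|_F\ge\frac{c_2}2\sqrt{k/(8n)}$ with probability at least $1/8$. The larger of the two lower bounds for $\tilde\Gamma$ is at least half their sum, which proves the stated inequality.

\emph{The threshold.} Suppose that \eqref{bvm} holds uniformly over $\mathcal T$, and let $\gamma_n$ be a posterior median of $\Gamma_{11}$. Let $v_n(\Gamma_0)$ be the standard deviation of the corresponding coordinate of $\hat\theta_n$. By \eqref{geo}, $v_n(\Gamma_0)\le C/\sqrt n$. By \eqref{bvm} and the last step of the proof of Theorem~\ref{th_bvm}, $(\gamma_n-\Gamma_{0,11})/v_n(\Gamma_0)$ converges in law to $\cN(0,1)$, uniformly over $\mathcal T$. Hence
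\[
P^1(\gamma_n\le1)\to\tfrac12,\qquad P^0(\gamma_n\le1)\le\PP\big(\cN(0,1)\le-\sqrt n\,\tau^2/C\big)+o(1).
\]
By \eqref{indist}, this forces $\sqrt n\,\tau^2\to0$, that is, $\bar s\log p=o(\sqrt n)$.
\end{proof}

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{B\arabic{lemma}}

\section{Proofs of technical lemmas}\label{appA}

\subsection{Proof of Lemma~\ref{lem_int}}

Let $\Psi(y)=\int(\Omega_A-I)y\,\nu_y(dA)$. This map is smooth, and it is odd because $\nu_{-y}=\nu_y$.

\emph{A fixed direction.} Fix a unit vector $v$, and put $H(y)=v^\top\Psi(y)$ and $U(y)=\max\{T(y),T_v(y)\}$. Suppose that $U(y)\le2\delta$. By Lemmas~\ref{lem_sup}(ii) and~\ref{lem_prior}(iv), $-\nabla^2(\ell_y+w)\succeq\mathrm{Id}/4$ on $\cK$, so Lemma~\ref{lem_std}(iii) applies to $\nu_y$ with $\alpha=1/4$. For a unit vector $u$, differentiation in $y$ gives
\[
u^\top\nabla H(y)=\int v^\top(\Omega_A-I)u\,\nu_y(dA)-\operatorname{Cov}_{\nu_y}\big(v^\top\Omega_Ay,\,u^\top\Omega_Ay\big).
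\]
The integral is at most $2\delta$ in absolute value, by \eqref{omega}. By the Cauchy--Schwarz inequality and Lemmas~\ref{lem_std}(iii) and~\ref{lem_sup}(ii), the covariance is at most $4T_v(y)T_u(y)\le48\delta$ in absolute value. Moreover, $|v^\top(\Omega_A-I)y|\le T_v(y)\|A\|_F$ on $\cK$. Thus
\[
\|\nabla H(y)\|_2\le50\delta\quad\text{and}\quad|H(y)|\le2\delta^2/\kappa\qquad\text{whenever }U(y)\le2\delta .
\]

Let $\chi=\min\{1,(2-U/\delta)_+\}$. By Lemma~\ref{lem_sup}(i), $\chi$ is even and $4\kappa/\delta$-Lipschitz. The function $\chi H$ is locally Lipschitz and vanishes on the open set $\{U>2\delta\}$. Almost everywhere, its gradient has norm at most $50\delta+8\delta$. It is therefore $58\delta$-Lipschitz on $\R^N$. Being odd, it has mean zero under $\PP_0$.

By Lemmas~\ref{lem_std}(i) and~\ref{lem_sup}(i), for every $x>0$, with probability at least $1-6e^{-x}$,
\begin{equation}\label{fixed}
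|v^\top y|\le\sqrt{2x},\qquad U(y)\le C\kappa\sqrt{k+x},\qquad|\chi(y)H(y)|\le58\delta\sqrt{2x}.
\end{equation}
If $x=O(\delta^3n)$, the second bound is $O(\delta^{3/2})$, hence at most $\delta$. In that case $\chi(y)=1$, and the third bound applies to $H(y)$ itself.

\emph{All sparse directions.} For $1\le s\le s^*$, apply \eqref{fixed} with $x=C's\log p$ to the normalized non-zero elements of the net $\mathcal G_s$ of Lemma~\ref{lem_prior}(i). For $C'$ large, the total failure probability is at most $6\sum_{s\ge1}p^{-s}\to0$. Let $\cE_n$ be the event on which all these bounds hold, $T(y)\le\delta$ and $\|y\|_2\le N$. Then $\PP_0(\cE_n)\to1$.

On $\cE_n$, the seminorms $v\mapsto|v^\top y|$, $v\mapsto T_v(y)$ and $v\mapsto|v^\top\Psi(y)|$ are bounded by $N\|v\|_2$, $4\kappa N\|v\|_2$ and $2\delta N\|v\|_2$, respectively. For $\beta\in\cB_n$, the vector $h=h_\beta$ is within $1/N$ of $\mathcal G_{\max(s_\beta,1)}$. Hence
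\begin{gather*}
|h^\top y|\le C(1+\|h\|_2)\sqrt{t_\beta},\qquad T_h(y)\le C\kappa(1+\|h\|_2)\sqrt{k+t_\beta},\\
|h^\top\Psi(y)|\le C\delta(1+\|h\|_2)\sqrt{t_\beta}.
\end{gather*}
The first two bounds give \eqref{Ea} and \eqref{Eb}.

\emph{The integrated likelihood.} On $\cE_n$ we have $T(y)\le\delta$, so Lemma~\ref{lem_std}(iii) again applies to $\nu_y$ with $\alpha=1/4$. Together with Jensen's inequality, it gives
\[
0\le\log\int e^{h^\top\Omega_Ay}\,\nu_y(dA)-h^\top y-h^\top\Psi(y)\le2T_h(y)^2\le C\delta^3(1+\|h\|_2)^2 .
\]
Finally, $|h^\top\Omega_Ah-\|h\|_2^2|\le2\delta\|h\|_2^2$ on $\cK$. These two inequalities and the bound on $h^\top\Psi(y)$ prove \eqref{Ec}.\qed

\subsection{Proof of Lemma~\ref{lem_loc}}

\emph{The denominator.} Let $\mathcal V=\{A\in\cL:\|A\|_F\le1\}$. For $A\in\mathcal V$ with eigenvalues $\rho_l$, the variable $\ell_y(A)$ has mean $-\frac12\sum_l\{\log(1+\rho_l)-\rho_l/(1+\rho_l)\}$ and variance $\|\Omega_A-I\|_F^2/2$. Both are $O(\|A\|_F^2)$. By \eqref{lik}, it follows that $\E_0|\log\Lambda|\le C$ on $\cU\times\mathcal V$. By Markov's inequality, the prior average of $|\log\Lambda|$ over this set is at most $\delta^4n$ with probability tending to one. Jensen's inequality and Lemma~\ref{lem_prior}(ii)--(iii) then give
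\begin{equation}\label{denom}
\PP_0\Big(\int\Lambda\,d\Pi\ge e^{-C\delta^4n}\Big)\to1 .
\end{equation}

\emph{The test.} Let $\mathcal F_n=\cE_n\cap\{\|\hat A\|_F\le\delta/(4\kappa)\}$. Since $\E_0\|\hat A\|_F^2=2k$, we have $\PP_0(\mathcal F_n)\to1$. We claim that
\begin{equation}\label{test}
\PP_{\beta,A}(\mathcal F_n)\le3e^{-c\delta^2n}\qquad\text{for all }\beta\in\cB_n\text{ and all parameters }A\notin\cK .
\end{equation}
No upper bound on $A$ is required, so the tails of the inverse-Wishart prior play no role.

Put $h=h_\beta$ and $x=\kappa\|A\|_F>\delta$. Then $\|I+A\|_{sp}\le1+x$ and $x/(1+x)\ge\delta/2$. Under $\PP_{\beta,A}$, we can write $y=h+(I+A)^{1/2}\zeta$ with $\zeta\sim\cN(0,I)$.

Suppose first that $\|h\|_2^2\ge x/(4\kappa^2)$. Then $\|h\|_2^2\ge c\delta n$, while $t_\beta\le\delta^3n$. So \eqref{Ea} gives $h^\top y\le\|h\|_2^2/2$ on $\mathcal F_n$. The variable $h^\top y$ is normal with mean $\|h\|_2^2$ and variance at most $(1+x)\|h\|_2^2$. Hence
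\[
\PP_{\beta,A}(\mathcal F_n)\le\exp\Big(-\frac{\|h\|_2^2}{8(1+x)}\Big)\le e^{-c\delta n}.
\]

Suppose now that $\|h\|_2^2<x/(4\kappa^2)$. Let $B=A/\|A\|_F$ and $M=(I+A)^{1/2}B(I+A)^{1/2}$. Since $\Tr M=\Tr B+x/\kappa$,
\[
\langle\hat A,B\rangle=\frac x\kappa+h^\top Bh+2h^\top B(I+A)^{1/2}\zeta+(\zeta^\top M\zeta-\Tr M).
\]
On $\mathcal F_n$ the left side is at most $x/(4\kappa)$, and $|h^\top Bh|\le\kappa\|h\|_2^2\le x/(4\kappa)$. So one of the last two terms is at most $-x/(4\kappa)$.

The linear term is centred normal with variance at most $4\kappa^2(1+x)\|h\|_2^2\le x(1+x)$. It reaches this level with probability at most $\exp\{-x/(32\kappa^2(1+x))\}\le e^{-c\delta n}$. For the quadratic term, we have $\|M\|_F\le1+x$ and $\|M\|_{sp}\le\kappa(1+x)$. Lemma~\ref{lem_std}(ii) bounds the corresponding probability by $2\exp\{-cx^2/(\kappa^2(1+x)^2)\}\le2e^{-c\delta^2n}$. This proves \eqref{test}.

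\emph{Conclusion.} By Fubini's theorem, \eqref{test} and Lemma~\ref{lem_prior}(ii),
\[
\E_0\Big[\mathbf 1_{\mathcal F_n}\int_{(\cB_n\times\cK)^c}\Lambda\,d\Pi\Big]\le\Pi(\cB_n^c)+3e^{-c\delta^2n}\le e^{-c\delta^3n}.
\]
The lemma follows from \eqref{denom}, since $c\delta^3n-C\delta^4n\to\infty$.\qed

\section{Useful lemmas}\label{appB}

The first lemma collects classical inequalities. Part (i) is Theorem~5.6 of \citet{blm}, and part (ii) is the Hanson--Wright inequality \citep{rv}. Part (iii) consists of the Brascamp--Lieb inequality and of the exponential bound that follows from the logarithmic Sobolev inequality; see \citet{bobkov} for measures on convex sets.

\begin{lemma}\label{lem_std}
Let $\zeta$ be a standard normal vector and let $x>0$.
\begin{enumerate}
\item[(i)] If $g$ is $K$-Lipschitz, then $\PP(g(\zeta)-\E g(\zeta)>K\sqrt{2x})\le e^{-x}$.
\item[(ii)] For every matrix $M$, $\PP(|\zeta^\top M\zeta-\Tr M|\ge x)\le2\exp\{-c\min(x^2/\|M\|_F^2,\,x/\|M\|_{sp})\}$.
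\item[(iii)] Let $\nu$ have density proportional to $e^{-V}$ on a Euclidean ball, where $V$ is smooth and $\nabla^2V\succeq\alpha\,\mathrm{Id}$ with $\alpha>0$. For every smooth function $g$ on the ball,
\[
\operatorname{Var}_\nu(g)\le\frac1\alpha\int\|\nabla g\|^2d\nu,\qquad\log\int e^gd\nu\le\int g\,d\nu+\frac{\sup\|\nabla g\|^2}{2\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_geo}
Under Assumptions~\ref{a_theta} and~\ref{a_Z}, the bounds \eqref{geo} hold.
\end{lemma}

\begin{proof}
Let $G=\Gamma-\Gamma_0$ and $u=\sigma^2-\sigma_0^2$. Let $\Delta_{0,i}$ be the $i$-th block of $\Delta_0$, and put $U_i=\Delta_{0,i}^{-1/2}Z_i$. The $i$-th block of $A$ is $U_iGU_i^\top+u\Delta_{0,i}^{-1}$.

From $U_i\Gamma_0U_i^\top\preceq I$ we get $\|U_i\|_{sp}^2\le L$. If $\rho_{\min}(Z_i^\top Z_i)\ge1/L$, then
\[
U_i^\top U_i=\{\Gamma_0+\sigma_0^2(Z_i^\top Z_i)^{-1}\}^{-1}\succeq(L+L^2)^{-1}I_r .
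\]
Hence $\sum_i\|U_iGU_i^\top\|_F^2\asymp n\|G\|_F^2$. This gives the first bound when $\sigma^2$ is known.

Otherwise, note that $\|u\Delta_0^{-1}\|_F\le L\sqrt N|u|$. On the kernel of $Z_i^\top$, the $i$-th block of $A$ acts as multiplication by $u/\sigma_0^2$, so $\|A\|_F^2\ge Nu^2/L^3$. The triangle inequality then gives $\sqrt n\|G\|_F\lesssim\|A\|_F+\sqrt N|u|\lesssim\|A\|_F$ and $\|A\|_F\lesssim\sqrt n\|G\|_F+\sqrt N|u|$.

In both cases, $\|A\|_{sp}\le L(\|G\|_F+|u|)\lesssim\|A\|_F/\sqrt n$, because $N\ge n$.
\end{proof}

\begin{lemma}\label{lem_prior}
Under Assumptions~\ref{a_f}--\ref{a_Z}:
\begin{enumerate}
\item[(i)] for $1\le s\le s^*$, the set $\{h_\beta:\beta\in\cB_n,\ s_\beta\le s\}$ has a $1/N$-net $\mathcal G_s$ with at most $p^{Cs}$ points;
\item[(ii)] $\Pi(\cU)\ge p^{-Cs_0}$ and $\Pi(\cB_n^c)\le e^{-c\delta^3n}$;
\item[(iii)] $\Pi(\|A\|_F\le1)\ge e^{-C\delta^4n}$;
\item[(iv)] on $\cK$, $\|\nabla w\|_F\le C\kappa k$ and $\|\nabla^2w\|_{sp}\le Cr/n$.
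\end{enumerate}
\end{lemma}

\begin{proof}
(i) For every $b\in\R^{qp}$, we have $\|X_ib\|_2\le\|X\|_*\|b\|_1\le p^L\lambda\|b\|_1$. Moreover $\lambda\|\beta\|_1\le n^2$ on $\cB_n$, $\Delta_0\succeq I/L$ and $n\le N\le p^L$. Assumption~\ref{a_f} therefore gives a constant $C'$ such that
\begin{equation}\label{lip}
\|h_\beta-h_{\beta'}\|_2\le p^{C'}\lambda\|\beta-\beta'\|_1\qquad(\beta,\beta'\in\cB_n).
\end{equation}
There are at most $(qp+1)^s$ supports of size at most $s$. On each of them, it suffices to let the coordinates $\lambda\beta_j$ range over a grid of $[-n,n]$ with mesh $p^{-C'}/(sN)$.

(ii) Assumption~\ref{a_dim} gives $\pi_p(s)\le(a_2p^{-a_4})^s$, hence $\pi_p(0)\ge1/2$, and then $\Pi(S_\beta=S_0)\ge p^{-Cs_0}$. Let $u=p^{-C'}/s_0$. Given $S_\beta=S_0$, the event $\lambda\|\beta-\beta_0\|_\infty\le u$ has probability at least $u^{s_0}e^{-\lambda\|\beta_0\|_1-s_0}\ge p^{-Cs_0}$. On this event, $\beta$ and $\beta_0$ belong to $\cB_n$ by Assumption~\ref{a_beta}, and $\|h_\beta\|_2\le1$ by \eqref{lip}. This proves the first bound. For the second,
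\[
\Pi(\cB_n^c)\le\sum_{s>s^*}(a_2p^{-a_4})^s+s^*e^{-n}\le e^{-c\delta^3n}.
\]

(iii) The normalizing factor of the inverse-Wishart density is $\det(\Sigma)^{d/2}2^{-dr/2}\pi^{-r(r-1)/4}$, divided by the product of the values of Euler's gamma function at $(d-j+1)/2$, $1\le j\le r$. These arguments lie in $[1/(2L),Lr]$. By Assumption~\ref{a_hyper}, the prior density of $\theta$ is thus at least $\exp\{-Cr^2\log(2r)\}$ when $A\in\cK$. By \eqref{geo}, the set $\{\|A\|_F\le1\}\subset\cK$ contains the box where the entries of $\Gamma-\Gamma_0$ are at most $c/(r\sqrt n)$ in absolute value and $|\sigma^2-\sigma_0^2|\le c/\sqrt N$. The volume of this box in $\R^k$ is at least $\exp\{-C(k\log n+\log p)\}$.

(iv) On $\cK$, the gradient of $\log\pi(\Gamma)$ is $\frac12\Gamma^{-1}\Sigma\Gamma^{-1}-\frac{d+r+1}2\Gamma^{-1}$, whose Frobenius norm is at most $Cr^{3/2}\le Ck$. The second derivative in a direction $G$ is
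\[
\tfrac{d+r+1}2\Tr(\Gamma^{-1}G\Gamma^{-1}G)-\Tr(\Sigma\Gamma^{-1}G\Gamma^{-1}G\Gamma^{-1}),
\]
which is at most $Cr\|G\|_F^2$ in absolute value. The inverse-gamma log-density has bounded first and second derivatives on $[1/(2L),2L]$. By \eqref{geo}, the affine map $A\mapsto\theta$ is $C/\sqrt n$-Lipschitz, and the claim follows from the chain rule.
\end{proof}

\begin{lemma}\label{lem_sup}
\begin{enumerate}
\item[(i)] The functions $T$ and $T_v$ are even and Lipschitz, with constants $2\kappa$ and $4\kappa\|v\|_2$. Moreover, $\E_0T(y)\le C\kappa\sqrt k$ and $\E_0T_v(y)\le C\kappa\sqrt k\,\|v\|_2$.
\item[(ii)] If $T(y)\le1$, then $T_u(y)\le6\|u\|_2$ for all $u\in\R^N$, and for all $A\in\cK$,
\[
\big\|\nabla^2\ell_y(A)+\tfrac12\mathrm{Id}\big\|_{sp}\le C\big(\kappa\|A\|_F+T(y)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Evenness is clear, and the Lipschitz constants follow from \eqref{geo} and \eqref{omega}. Index the suprema by $(\kappa A,B)$. This pair ranges over a subset of a ball of radius $2$ in a Euclidean space of dimension $2k$. For $j\ge0$, the index set has a $2^{-j}$-net of log-cardinality at most $Ck(j+1)$. We have
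\[
\|\Omega_A-\Omega_{A'}\|_{sp}\le4\kappa\|A-A'\|_F,\qquad\|B-B'\|_{sp}\le\kappa\|B-B'\|_F .
\]
So, as a function of the index, the vector $\Omega_AB\Omega_Av$ is bounded and Lipschitz with constant $C\kappa\|v\|_2$. Likewise, the matrix $M=\Omega_AB^2\Omega_A$ is bounded and Lipschitz with constant $C\kappa$ in Frobenius norm, and with constant $C\kappa^2$ in spectral norm. Chaining along the nets, with the tail bounds of Lemma~\ref{lem_std}(i)--(ii), gives
\begin{align*}
\E_0T_v(y)&\le C\kappa\|v\|_2\sum_{j\ge0}2^{-j}\sqrt{k(j+1)}\le C\kappa\sqrt k\,\|v\|_2,\\
\E_0\sup_{A,B}|y^\top My-\Tr M|&\le C\sum_{j\ge0}2^{-j}\big\{\kappa\sqrt{k(j+1)}+\kappa^2k(j+1)\big\}\le C\kappa\sqrt k .
\end{align*}
Now $y^\top My=\|B\Omega_Ay\|_2^2$ and $\Tr M=\|B\Omega_A\|_F^2\ge1/4$. Hence $T(y)$ is at most twice the last supremum.

(ii) If $T(y)\le1$, then $\|B\Omega_Ay\|_2\le3$ for $A\in\cK$ and $B\in\mathbb S$, so $T_u(y)\le6\|u\|_2$. The second derivative of $\ell_y$ at $A$ in the direction $B\in\mathbb S$ is
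\[
\tfrac12\|\Omega_A^{1/2}B\Omega_A^{1/2}\|_F^2-\|\Omega_A^{1/2}B\Omega_Ay\|_2^2 .
\]
By \eqref{omega}, the first squared norm is $1+O(\kappa\|A\|_F)$. By \eqref{omega} and the definition of $T$, the second is $1+O(\kappa\|A\|_F+T(y))$.
\end{proof}

\end{document}
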